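\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\boldsymbol{1}}
\def\Pall{\mathcal{P}_\epsilon}
\def\Pind{\mathcal{P}^{\mathrm{ind}}_\epsilon}
\newcommand{\tr}{^{\intercal}}
\newcommand{\itr}{^{-\intercal}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Affine Equivariance under Cellwise Contamination, with an Application to Minimum Divergence Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

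\begin{document}
\maketitle

\begin{abstract}
Minimum divergence estimators of multivariate location and scatter are affine equivariant. Roy et al.\ (2023) gave dimension-free bounds on their breakdown points and asked what happens when individual cells are contaminated. In this paper, we determine how accurate any affine equivariant estimator can be under the independent contamination model of Alqallaf et al.\ (2009), for $n$ observations from a $d$-variate normal distribution with a well-conditioned correlation matrix. At every fixed contamination level $\epsilon\in(0,1/2)$, and for $d^2\le n\le e^{d/\ln d}$, the minimax error of equivariant location estimators is of exact order $d/\sqrt{\ln n}$, against $\sqrt d$ without equivariance. The loss is caused by dependence among the outlying values of a row. When these values are independent, one equivariant estimator has location error $O(\epsilon\sqrt{d\ln(1/\epsilon)})$ and operator norm scatter error $O(\epsilon\ln(1/\epsilon))$ from polynomially many observations. Up to the logarithms, no estimator does better. Minimum S-divergence estimators themselves can break down at a vanishing proportion of cells, but a restricted version attains the latter bounds and keeps its efficiency at the model.
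\end{abstract}

\section{Introduction}

Estimators that minimize a divergence between the data and a model density can combine high efficiency with resistance to outliers. The Hellinger distance~\citep{beran} and the density power divergence~\citep{bhhj} are the best known choices, and both belong to the S-divergence family of \citet{ghosh17}. \citet{roy23} derived lower bounds for the asymptotic breakdown point of the minimum S-divergence estimator (MSDE) that do not involve the dimension, and on this ground recommended it for high-dimensional data; see \citet{roy26} for a larger family. These results concern contamination of whole rows of the data matrix. \citet{roy23} left sparse and cellwise contamination as an open problem, expecting higher breakdown points there.

The standard model for cellwise outliers is due to \citet{avyz}. Each cell is replaced independently with probability $\epsilon$, so that a row of length $d$ is clean only with probability $(1-\epsilon)^d$. They showed that affine equivariant functionals with a further property, which they call $\delta$-consistency at infinity, have breakdown points tending to zero with $d$. This covers the minimum covariance determinant, the minimum volume ellipsoid and S-estimators. \citet{rr23} proved related bounds for cells placed by an adversary, and the review of \citet{hrr} concludes that affine equivariance cannot be reconciled with cellwise robustness. Current methods are accordingly tied to the given coordinates. They include filters~\citep{alyz}, pairwise estimators~\citep{lohtan}, the cellwise minimum covariance determinant~\citep{rr24} and a composite density power divergence~\citep{gab}.

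In contrast, we know of no result on the best accuracy that an equivariant estimator can have in this model. Such a result would set the limits of the MSDE and of every equivariant modification of it. The error bounds of \citet{lohtan} and \citet{lounici} are for methods that use the coordinates. \citet{chen} found a dimension-dependent cost of equivariance in a different problem, that of heavy-tailed data and rowwise outliers. Our contributions are the following.
\begin{enumerate}
\item We find the exact order $d/\sqrt{\ln n}$ of the equivariant minimax error for location. No equivariant estimator matches the coordinatewise median unless $n$ is exponential in $d$.
\item We show that this cost disappears, up to a logarithm of $\epsilon$, when the outlying values in a row are independent. This holds for location and scatter together, even if the sample contains no clean row.
\item We show that the cellwise breakdown point of the MSDE has no dimension-free lower bound, and we give a restricted MSDE with the accuracy in item 2.
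\end{enumerate}

Section~\ref{sec:def} contains the definitions and Section~\ref{sec:theory} the results. Section~\ref{sec:ex} gives some illustrations, and Section~\ref{sec:con} lists what remains open. The proofs are in the Appendix.

\section{Preliminary definitions}\label{sec:def}

\subsection{Minimum S-divergence estimator}

For $\alpha\in[0,1]$ and real $\lambda$, put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. When $A,B>0$, the S-divergence between densities $g$ and $f$ is
\begin{equation}\label{eq:S}
S_{(\alpha,\lambda)}(g,f)=\frac1A M_f-\frac{1+\alpha}{AB}\int f^Bg^A+\frac1B M_g,\qquad M_f=\int f^{1+\alpha}.
\end{equation}
The minimum S-divergence (MSD) functional minimizes~\eqref{eq:S} over the densities $f$ of $N_d(\mu,\Sigma)$, with $\Sigma$ positive definite. The MSDE does the same with an estimate $\widehat g_n$ in place of $g$.

Estimators $\widehat\mu$ and $\widehat\Sigma$ are \emph{affine equivariant} if every invertible transformation $x\mapsto Mx+v$ of the data changes them to $M\widehat\mu+v$ and $M\widehat\Sigma M\tr$. Such a transformation multiplies~\eqref{eq:S} by a constant, so the MSDE is equivariant whenever $\widehat g_n$ is.

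\subsection{Cellwise contamination}

Let $Y\sim N_d(\mu,\Sigma)$, let $b_1,\dots,b_d$ be independent Bernoulli$(\epsilon)$ variables, and let $Z$ be an arbitrary random vector, with $Y$, $b$ and $Z$ independent. We observe $n$ independent copies of the vector $X$ given by
\begin{equation}\label{eq:model}
X_j=(1-b_j)Y_j+b_jZ_j,\qquad j=1,\dots,d.
\end{equation}
The set $\Pall(\mu,\Sigma)$ of all such laws is the fully independent contamination neighbourhood of \citet{avyz}. We write $\Pind(\mu,\Sigma)$ for the subset in which $Z_1,\dots,Z_d$ are independent. Their distributions are still arbitrary and need not be equal. A functional \emph{breaks down} over a neighbourhood if its values there are not contained in a compact subset of the parameter space.

\subsection{Minimax error}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\preceq$ for the Loewner order, $\one$ for a vector of ones and $P_n$ for the empirical distribution. Let $\Theta_\kappa$ be the set of pairs $(\mu,\Sigma)$ whose correlation matrix has condition number at most $\kappa$.

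The \emph{equivariant minimax error} $R^{\mathrm{eq}}_{n,d}$ is the infimum of the numbers $r$ for which some affine equivariant $\widehat\mu$ satisfies
\[
P\left(|\Sigma^{-1/2}(\widehat\mu-\mu)|\le r\right)\ge 2/3\quad\text{for all }(\mu,\Sigma)\in\Theta_\kappa\text{ and }P\in\Pall(\mu,\Sigma).
\]
The same infimum over all estimators is denoted by $R_{n,d}$.

\section{Theoretical results under cellwise contamination}\label{sec:theory}

We begin with the MSD functional itself.

\begin{proposition}\label{prop:msd}
Let $A,B>0$ and $d\ge3$. The MSD functional breaks down over $\Pind(0,\Sigma)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\alpha=0$, $(\ln d)/d\le\epsilon<1/2$, and $\Sigma$ is suitably chosen.
\item[(b)] $\alpha>0$, $e^{-cd}\le\epsilon<1/2$ and $\Sigma=I$, where $c>0$ depends only on $(\alpha,\lambda)$.
\end{enumerate}
\end{proposition}

In (a) the location explodes and $\Sigma$ is ill conditioned. This case includes the Hellinger distance, for which the rowwise bound of \citet{roy23} is $1/4$ at every $\Sigma$. In (b) the contamination causes implosion, which their integrability assumption excludes. We now turn to the class of all equivariant estimators.

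\subsection{Arbitrary outlying values}

\begin{theorem}\label{thm:all}
Fix $\epsilon\in(0,1/2)$ and $\kappa\ge1$. There are positive constants $c,C,d_0$, depending only on $(\epsilon,\kappa)$, such that for $d\ge d_0$ and $n\ge d^2$ we have $c\sqrt d\le R_{n,d}\le C\sqrt d$ and
\[
c\left(\frac{d}{\sqrt{\ln n}}+\sqrt d\right)\le R^{\mathrm{eq}}_{n,d}\le C\left(\frac{d}{\sqrt{\ln n}}+\sqrt{d\ln d}\right).
\]
In particular, $R^{\mathrm{eq}}_{n,d}$ is of exact order $d/\sqrt{\ln n}$ when $d^2\le n\le e^{d/\ln d}$.
\end{theorem}

The lower bound comes from a leverage effect. Outliers in the first half of the coordinates place the true centre of their sum about $\sqrt d$ standard deviations from its typical value. A slight shear, which adds a multiple of this sum to the other coordinates, therefore moves the centre a long way. The change it makes in the distribution of the data can be imitated by a common factor among the outlying values.

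The upper bound is attained as follows. Put $\gamma=1/2-\epsilon$ and choose an integer $\ell\le d$. Call a list $T_1,\dots,T_k$ of affine functions on $\R^d$, with $1\le k\le\ell$, \emph{tight} for a distribution $Q$ if
\begin{equation}\label{eq:tight}
\E_Q\exp\left\{\gamma\sum_{i=1}^k\left(\ind{|T_i(X)|>1}-\frac{1-\gamma}2\right)\right\}\le1.
\end{equation}
Define the outlyingness of a point $\theta$ by
\begin{equation}\label{eq:out}
\mathcal O(\theta)=\sup\left\{\sqrt k\,\min_{i\le k}|T_i(\theta)|:\ T_1,\dots,T_k\text{ is tight for }Q\right\}.
\end{equation}
The functional is the centroid of the convex hull of the minimizers of $\mathcal O$. The estimator uses $Q=P_n$ and $\ell=\min\{d,\lfloor(\ln n)/8\rfloor\}$. For $\ell=1$, \eqref{eq:out} is a version of the outlyingness of \citet{stahel} and \citet{donoho}, whose minimizer is the projection median~\citep{zuo}. The longer lists produce the factor $\sqrt{\ln n}$.

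Here and below, the centroid of a compact convex set is taken within its affine hull. On samples for which a construction does not produce a nonempty compact set, we use the sample mean and covariance. For samples, all the sets involved are semialgebraic in the data, so the estimators are measurable.

\begin{remark}\label{rem:pop}
The proof shows that the functional with $\ell=d$ has bias at most $C\sqrt{d\ln(ed)}$ over $\Pall(\mu,\Sigma)$. No equivariant estimator comes near this with polynomially many observations. Thus an analysis of the functional alone, which lets $n\to\infty$ with $d$ fixed, can be misleading in high dimensions.
\end{remark}

\subsection{Independent outlying values}

Our second estimator Winsorizes the data in every affine coordinate system and selects the systems with the smallest sandwich variance. Selecting a robust estimator by its estimated variance goes back to \citet{jaeckel}. Let
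\[
\psi(t)=\begin{cases}t&\text{if }|t|\le1,\\ \operatorname{sgn}(t)\,(2-1/|t|)&\text{if }|t|>1,\end{cases}
\]
applied to vectors coordinatewise. Note that $|\psi|<2$ and that $\psi'(t)=\min\{1,t^{-2}\}$ has Lipschitz constant $2$.

Fix $\rho\ge0$ and a distribution $Q$. A \emph{frame} $a=(U,m)$ consists of an invertible $d\times d$ matrix and a vector such that $T=UX-m$ satisfies $q_i:=Q(|T_i|>1)+\rho<1/2$ for all $i$. Put
\[
D=\diag\left(\E_Q\psi'(T_i)\right),\qquad H=\Cov_Q\psi(T),\qquad \Pi=\diag(\pi_i),\quad\pi_i=\frac{q_i}{1-2q_i},
\]
and define
\begin{equation}\label{eq:frame}
\mu_a=U^{-1}\left(m+\E_Q\psi(T)\right),\qquad V_a=(DU)^{-1}\left\{H+(1+\|H\|)\Pi\right\}(DU)\itr.
\end{equation}
Let $\Lambda(a)=\inf\{t>0:V_a\preceq tV_{a'}\text{ for all frames }a'\}$ and $\Lambda^*=\inf_a\Lambda(a)$. We define $(\widehat\mu,\widehat\Sigma)$ as the centroid of
\begin{equation}\label{eq:K}
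\bigcap_{t>0}\overline{\operatorname{conv}}\left\{(\mu_a,V_a):\Lambda(a)\le\Lambda^*+t\right\}.
\end{equation}
An affine transformation of $Q$ matches the frames one to one. It preserves the law of $T$ and the value of $\Lambda$, and it transforms $(\mu_a,V_a)$ equivariantly. Hence $(\widehat\mu,\widehat\Sigma)$ is affine equivariant. Its definition involves neither $\epsilon$ nor $\kappa$.

\begin{theorem}\label{thm:ind}
Let $(\mu,\Sigma)\in\Theta_\kappa$ and $P\in\Pind(\mu,\Sigma)$. Take either $Q=P$ and $\rho=0$, or $Q=P_n$ and $\rho=C_0\,d\sqrt{(d+\ln n)/n}$, where $C_0$ is a sufficiently large absolute constant. Let $\delta,\gamma>0$ satisfy $\epsilon+2\rho\le\delta\le1/2-\gamma$. Then
\begin{align}
|\Sigma^{-1/2}(\widehat\mu-\mu)|&\le C\delta\sqrt{d\ln(1/\delta)},\label{eq:loc}\\
(1+C\delta)^{-1}\Sigma\preceq\widehat\Sigma&\preceq\left(1+C\delta\ln(1/\delta)\right)\Sigma,\label{eq:sc}
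\end{align}
where $C$ depends only on $(\gamma,\kappa)$. For $Q=P_n$ these bounds hold with probability at least $1-1/n$.

Conversely, for any $n$, no estimator, equivariant or not, can guarantee over these neighbourhoods that $|\Sigma^{-1/2}(\widehat\mu-\mu)|<\epsilon\sqrt d/3$ with probability $2/3$. The same is true of $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|<\epsilon/3$.
\end{theorem}

The sampling term $\rho$ is at most of order $\epsilon$ once $n$ is of order $d^2(d+\ln n)/\epsilon^2$. Taking $\epsilon=\rho=0$ and letting $\delta\to0$ shows that the functional is Fisher consistent.

The proof does not identify the contaminated axes, which need not be identifiable. A Cram\'er--Rao type inequality shows that no frame has $V_a$ much below $\Sigma$, and the true axes nearly attain this bound. Any frame that nearly attains it is almost uncorrelated with the number of contaminated cells in a row, and this correlation controls its bias.

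The theorem gives a way to repair the MSDE. For $r\in(0,1]$, define the \emph{restricted MSDE} by minimizing $S_{(\alpha,\lambda)}(\widehat g_n,\cdot)$ over the normal densities with parameters in
\[
\left\{(\theta,V):\ |\widehat\Sigma^{-1/2}(\theta-\widehat\mu)|\le r,\ \ (1+r)^{-1}\widehat\Sigma\preceq V\preceq(1+r)\widehat\Sigma\right\}.
\]

\begin{corollary}\label{cor}
If $\widehat g_n$ is affine equivariant, so is the set of restricted minimizers. Under the conditions of Theorem~\ref{thm:ind}, with probability at least $1-1/n$, each of them satisfies~\eqref{eq:loc} with an added term $Cr$ and~\eqref{eq:sc} up to factors of $1+r$. At the normal model with $d$ and $r$ fixed, a consistent MSDE is a restricted minimizer with probability tending to one.
\end{corollary}

\section{Examples and illustrations}\label{sec:ex}

\subsection{Point contamination of the cells}

\citet{avyz} break the usual high-breakdown estimators, for every $\epsilon>1-2^{-1/d}$, by taking $Z=t\one$ and letting $t\to\infty$. A constant vector has independent coordinates, so Theorem~\ref{thm:ind} applies uniformly in $t$. This does not contradict their theorem, which assumes $\delta$-consistency at infinity in addition to equivariance.

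\subsection{Contamination in an unknown basis}

Suppose that faulty measurements $X$ are mixed before they are recorded, so that we observe $MX+v$ with $M$ and $v$ unknown. The target is the mean and covariance of $MY+v$. Coordinatewise methods now lose their guarantees, whereas both of our upper bounds hold unchanged. The proof of the lower bound in Theorem~\ref{thm:all} exhibits two nearly identical laws in this model with distant centres. Here the rate $d/\sqrt{\ln n}$ is therefore minimax among all estimators.

\subsection{Scatter with dependent outlying values}

Let $\tau=\epsilon/(3\sqrt{\ln n})$. By Lemma~\ref{lem:mix}, the law $N_d(0,(1+\epsilon)I+\tau^2\one\one\tr)$ is within total variation $O(n^{-3})$ of a member of $\Pall(0,I)$. Consider any estimator that recovers every normal covariance matrix within a factor of two, with probability $2/3$. At that member, it reports an eigenvalue of at least $\epsilon^2d/(18\ln n)$ with probability at least $2/3-O(n^{-2})$. Thus the independence assumption cannot be dropped from~\eqref{eq:sc} either.

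\section{Conclusion}\label{sec:con}

With polynomially many observations, affine equivariance costs a factor of order $\sqrt{d/\ln n}$ in location under the model of \citet{avyz}. It costs at most a logarithm of $\epsilon$, in location and in scatter, when the outlying values are independent. Minimum divergence estimators can be given the latter accuracy with no loss of asymptotic efficiency.

Several questions remain. We have no polynomial-time algorithm for either estimator. We do not know whether the logarithms in Theorem~\ref{thm:ind}, or its sample size of order $d^3$, are necessary. The constants depend on $\kappa$, and we have not determined the dependence on $\epsilon$ in Theorem~\ref{thm:all}. Finally, our upper bounds rely on the normal model and on the independence of $Y$, $b$ and $Z$.

\appendix
\section{Proofs of the results}

The model is preserved by shifting and rescaling the coordinates. In the upper bounds we may therefore assume that $\mu=0$ and that $\Sigma$ has unit diagonal, so that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may change from line to line. In the proofs of the two theorems they depend only on $(\gamma,\kappa)$. We write $\phi$ for the standard normal density and $\bar x=\max\{-2,\min\{x,2\}\}$.

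We use two standard facts~\citep[Chapters 2--4]{dl}. First, for a class of sets of Vapnik--Chervonenkis (VC) dimension $V$, with probability at least $1-1/n$,
\begin{equation}\label{eq:vc}
\sup_E|P_n(E)-P(E)|\le C\sqrt{(V+\ln n)/n}.
\end{equation}
Second, by Sauer's lemma, the sets obtained by applying a fixed Boolean function to $r$ halfspaces of $\R^d$ form a class with $V\le Cdr\ln(2r)$. Both constants are absolute.

We start with three lemmas. The second is known~\citep[see][]{guo}, and the third uses the characteristic function method of \citet{esseen}.

\begin{lemma}\label{lem:mix}
A product density whose factors are all at least $(1-\epsilon)\phi$ belongs to $\Pind(0,I)$, and a mixture of such densities belongs to $\Pall(0,I)$. The density of $N(s,1+\epsilon)$ is such a factor whenever $|s|\le\epsilon$.
\end{lemma}

\begin{proof}
Write each factor as $(1-\epsilon)\phi+\epsilon k_j$. Give $Z$ the density $\prod_jk_j$, or the corresponding mixture. The minimum of the ratio of the $N(s,1+\epsilon)$ density to $\phi$ is $(1+\epsilon)^{-1/2}e^{-s^2/(2\epsilon)}\ge e^{-\epsilon}\ge1-\epsilon$.
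\end{proof}

\begin{lemma}\label{lem:var}
Let $Z$ have independent coordinates, and let $f_j$ be a square integrable function of $(Y_j,b_j,Z_j)$. Then $\Var\sum_jf_j\le\kappa\sum_j\Var f_j$.
\end{lemma}

\begin{proof}
Given $Y$, the $f_j$ are independent. By the variance decomposition, it is enough to treat the functions $\E[f_j\mid Y_j]$. Let $c_r\in\R^d$ collect their coefficients on the $r$th normalized Hermite polynomial. The variance of their sum is $\sum_{r\ge1}c_r\tr\Sigma^{\circ r}c_r$, where $\Sigma^{\circ r}$ is the entrywise power. Since $\Sigma$ has unit diagonal, the Schur product theorem gives $\kappa I-\Sigma^{\circ r}=(\kappa I-\Sigma)\circ\Sigma^{\circ(r-1)}\succeq0$.
\end{proof}

\begin{lemma}\label{lem:lo}
Let $\xi_1,\dots,\xi_d$ be independent and let $0<s\le1/2$. Suppose that $P(\xi_j=0)\ge1/2+s$ for all $j$, and that $P(|\sum_j\xi_j-t|\le1)\ge1/2+s$. Then $|t-\sum_j\E\bar\xi_j|\le C_s$, where $C_s$ depends only on $s$.
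\end{lemma}

\begin{proof}
Put $\chi_j(\omega)=\E e^{i\omega\xi_j}$ and $\chi(\omega)=e^{-i\omega t}\prod_j\chi_j(\omega)$. For $0\le\omega\le\sqrt s$, the assumptions give $\operatorname{Re}\chi_j\ge2s$ and $\operatorname{Re}\chi\ge2s-\omega^2/2\ge s$. With $\xi_j'$ an independent copy of $\xi_j$,
\[
1-|\chi_j|^2=\E[1-\cos\omega(\xi_j-\xi_j')]\ge\tfrac12\E[1-\cos\omega\xi_j].
\]
Since $\sum_j(1-|\chi_j|^2)\le-\ln|\chi|^2$, we get $\sum_j\E[1-\cos\omega\xi_j]\le4\ln(1/s)$. Averaging over $\omega\in[0,\sqrt s]$ yields $\sum_j\E\bar\xi_j^2\le C_s$.

Both $|\chi_j-1-i\omega\E\bar\xi_j|$ and $|\chi_j-1|^2$ are at most $\E\bar\xi_j^2$. Also $|\ln z-(z-1)|\le C_s|z-1|^2$ when $\operatorname{Re}z\ge2s$. Hence $|\arg\chi_j-\omega\E\bar\xi_j|\le C_s\E\bar\xi_j^2$. The principal arguments are continuous on $[0,\sqrt s]$ and vanish at $0$, so $\arg\chi=\sum_j\arg\chi_j-\omega t$ there. Now take $\omega=\sqrt s$ and use $|\arg\chi|\le\pi/2$.
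\end{proof}

\subsection{Proof of Proposition~\ref{prop:msd}}

\subsubsection{Case $\alpha=0$}

Here $A+B=1$, and the functional maximizes $\int f^Bg^A$. Let $Y_0,\dots,Y_{d-1}$ and $Z_1,\dots,Z_{d-1}$ be independent standard normal variables. Put $Y_d=\sum_{j=1}^{d-1}h^jY_j+h^dY_0$ with $0<h\le1/2$, and let $Z_d\sim N(t,1)$.

Given $b_d=1$, the vector $X$ has the normal density $g_*$ with mean $(0,\dots,0,t)$ and covariance $I$. For $k<d$, let $g_k$ be its density given that $b_d=0$ and that the first contaminated cell is the $k$th. Let $g_d$ be its density given that no cell is contaminated. Then $g=\epsilon g_*+\sum_kw_kg_k$, where $w_k=\epsilon(1-\epsilon)^k$ for $k<d$ and $w_d=(1-\epsilon)^d\le1/d$. Thus $w:=\max_kw_k<\epsilon$.

Under $g_k$, the residual $R=X_d-\sum_{j=1}^{d-1}h^jX_j$ is a mixture of centred normal variables with standard deviations in $[h^k,2h^k]$. So the event $E_k=\{h^{k+1/3}<|R|<h^{k-1/3}\}$ has probability $1-o(1)$ under $g_k$ as $h\to0$. H\"older's inequality gives $\int f^Bg_k^A\le(\int_{E_k}f)^B+o(1)$.

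If a normal $f$ gives $E_k$ probability at least $s>0$, then the mean and standard deviation of $R$ under $f$ are $O_s(h^{k-1/3})$. It then gives probability $o(1)$ to every $E_j$ with $j<k$. Hence $\sum_kw_k^A\int f^Bg_k^A\le w^A+o(1)$, uniformly over normal $f$. Fix $h$ so that this bound is below $\epsilon^A$.

As $t\to\infty$, we have $\int f^Bg_*^A\to0$ uniformly over any compact parameter set. Since $x\mapsto x^A$ is subadditive, $\int f^Bg^A$ is eventually below $\epsilon^A\le\int g_*^Bg^A$ throughout that set.

\subsubsection{Case $\alpha>0$}

Let $Z$ have the centred normal density $k_t$ with covariance $\diag(t^2,1,\dots,1)$, so that $g\ge\epsilon k_t$. Let $f_t$ be the density of $\sigma Z$. Direct integration gives
\[
\int f_t^Bk_t^A=r(\sigma)^dM_{f_t},\qquad r(\sigma)=\sigma^A\sqrt{\frac{1+\alpha}{B+A\sigma^2}}.
\]
Since $r(1)=1$ and $r'(1)=A\alpha/(1+\alpha)>0$, we can fix $\sigma$ with $r(\sigma)>1$. Suppose that $\epsilon\ge r(\sigma)^{-d/A}$. At $f=f_t$, the sum of the first two terms of~\eqref{eq:S} is at most $-M_{f_t}/B$, a negative multiple of $t^{-\alpha}$. On a compact parameter set, H\"older's inequality shows that this sum is $O(1+M_g^{A/(1+\alpha)})=o(t^{-\alpha})$ as $t\to0$. Hence the set eventually contains no minimizer. \qed

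\subsection{Proof of Theorem~\ref{thm:all}}

By Hoeffding's inequality and a union bound, all the coordinatewise medians lie in $[-C,C]$ with probability at least $1-2de^{-cn}$. Hence $R_{n,d}\le C\sqrt d$. The bound $R_{n,d}\ge c\sqrt d$ follows from the converse part of Theorem~\ref{thm:ind}, which is proved independently below. Step 1 gives the remaining lower bound, and Steps 2--4 give the upper bound.

\subsubsection{Step 1: the lower bound}

Let $k=\lfloor d/2\rfloor$, $w=3\sqrt{\ln n}$, $\tau=\epsilon/w$ and $t=n^3$. We may assume that $w\le\sqrt k\ln2$, since otherwise $d/\sqrt{\ln n}=O(\sqrt d)$. We use $2k$ coordinates. If $d$ is odd, the last coordinate is an independent standard normal variable and is left unchanged.

The following construction is a form of the Gaussian linearization of \citet{hubbard}. For $z\in\{0,1\}^k$, put $S(z)=k^{-1/2}\sum_j(z_j-\epsilon/2)$, and let $p_0$ be the product Bernoulli$(\epsilon/2)$ mass function. Let $(\zeta,W)$ have joint density proportional to
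\[
p_0(z)\,e^{xS(z)}\phi(x),\qquad z\in\{0,1\}^k,\ x\in\R.
\]
The inequalities of Jensen and Hoeffding give $1\le\sum_zp_0(z)e^{xS(z)}\le e^{x^2/8}$. So this law is well defined, and it has three properties.
\begin{enumerate}
\item[(i)] The density of $W$ is at most $\phi(x)e^{x^2/8}$, so $P(|W|>w)=O(n^{-3})$.
\item[(ii)] Given $W$, the $\zeta_j$ are independent Bernoulli variables. Their success probability is at most $e^{|W|/\sqrt k}\epsilon/2$, which is at most $\epsilon$ when $|W|\le w$.
\item[(iii)] Given $\zeta$, the law of $W$ is $N(S(\zeta),1)$.
\end{enumerate}
Let $G,G'\sim N_k(0,I)$ and $W_0\sim N(0,1)$ be independent of each other and of $(\zeta,W)$. Define
\[
P^{(1)}=\text{law of }\left(G+t\zeta,\ \sqrt{1+\epsilon}\,G'+\tau W_0\one\right),\qquad
P^{(2)}=\text{law of }\left(G+t\zeta,\ \sqrt{1+\epsilon}\,G'+\tau W\one\right).
\]
Given $(W,W_0)\in[-w,w]^2$, both vectors have product densities whose factors are at least $(1-\epsilon)\phi$. This follows from (ii) for the first block and from Lemma~\ref{lem:mix} for the second. By (i) and the same lemma, each of $P^{(1)}$ and $P^{(2)}$ is within total variation $O(n^{-3})$ of a member of $\Pall(0,I)$.

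Now consider the invertible affine map
\[
\mathcal A(x,x')=\left(x,\ x'+\frac{\tau}{\sqrt k}\left(\frac{\one\tr x}{t}-\frac{k\epsilon}{2}\right)\one\right).
\]
Its linear part has norm at most $1+\tau\sqrt k/t\le2$, and $|\mathcal A(0)|=\tau\epsilon k/2$. Applied to $P^{(1)}$, it replaces $W_0$ by $W_0+S(\zeta)+\one\tr G/(t\sqrt k)$. Condition on $(\zeta,G)$ and use (iii). It follows that the image of $P^{(1)}$ is within total variation $\E|\one\tr G|/(t\sqrt k)\le n^{-3}$ of $P^{(2)}$.

Suppose that an equivariant $\widehat\mu$ satisfies $|\widehat\mu|\le r$ with probability at least $2/3$ throughout $\Pall(0,I)$. For a sample of size $n$ from $P^{(1)}$, the events $|\widehat\mu|\le r$ and $|\mathcal A(\widehat\mu)|\le r$ then each have probability at least $2/3-O(n^{-2})$. They intersect when $d_0$ is large. Therefore
\[
3r\ge|\mathcal A(0)|=\frac{\epsilon^2\lfloor d/2\rfloor}{6\sqrt{\ln n}}.
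\]

\subsubsection{Step 2: varying the contamination level}

Fix $P\in\Pall(0,\Sigma)$ and $0<h\le1/2$. Let $\widetilde P$ be the law of~\eqref{eq:model} when the parameter of the $b_j$ is first drawn uniformly from $[(1-h)\epsilon,\epsilon]$. We claim that for every affine function $T(x)=u\tr x-m$,
\begin{equation}\label{eq:claim}
\widetilde P(|T|\le1)\ge1/2+\gamma/4\quad\Longrightarrow\quad|m|\le C/h.
\end{equation}
A $[0,1]$-valued variable with mean at least $1/2+s$ is at least $1/2+s/2$ with probability at least $s/2$. We apply this twice, first to the conditional probability given $(Y,Z)$ and then to the conditional probability given also the level. For $(Y,Z)$ in a set of probability at least $\gamma/8$, we obtain levels $e_1<e_2\le\epsilon$, with $e_2-e_1\ge\gamma h\epsilon/32$, at each of which the conditional probability of $|T|\le1$ is at least $1/2+\gamma/16$.

Given $(Y,Z)$, we have $T=\sum_jb_ja_j-t$, where $a_j=u_j(Z_j-Y_j)$ and $t=m-u\tr Y$. Lemma~\ref{lem:lo} gives $|t-e_1\sum_j\bar a_j|\le C$ and $|t-e_2\sum_j\bar a_j|\le C$. Eliminating the sum gives $(e_2-e_1)|t|\le2C\epsilon$. Thus $|m-u\tr Y|\le C/h$ with probability at least $\gamma/8$.

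The variable $u\tr Y$ is centred normal. The bound on its density shows that its standard deviation is $O(1/h)$, and Chebyshev's inequality then proves~\eqref{eq:claim}.

\subsubsection{Step 3: the outlyingness of the true centre}

The integrand in~\eqref{eq:tight} is at most $e^\ell\le n^{1/8}$. Its level sets say that at least $j$ of the $k$ inequalities $|T_i|>1$ hold, and these sets form a class of VC dimension at most $Cd\ell^2$. We integrate~\eqref{eq:vc} over the levels and use $d\le\sqrt n$. With probability at least $1-1/n$, the expectations in~\eqref{eq:tight} under $P_n$ and $P$ then differ by at most $Cn^{-1/8}\ln n\le\gamma^2/8$, uniformly over all lists. The rest of the proof uses only this property of $Q$. It therefore also covers $Q=P$ and $\ell=d$, as claimed in Remark~\ref{rem:pop}.

Let $T_1,\dots,T_k$ be tight for $Q$, and take $h=\gamma\sqrt{k/(8d)}$. By convexity and data processing, the Kullback--Leibler divergence satisfies
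\[
\mathrm{KL}(\widetilde P\,\|\,P)\le d\,\frac{(h\epsilon)^2}{\epsilon(1-\epsilon)}\le\frac{\gamma^2k}8.
\]
Apply the variational inequality $\E_{\widetilde P}F\le\mathrm{KL}(\widetilde P\,\|\,P)+\ln\E_Pe^F$ to the exponent $F$ in~\eqref{eq:tight}. This gives
\[
\gamma\sum_{i=1}^k\left(\widetilde P(|T_i|>1)-\frac{1-\gamma}2\right)\le\frac{\gamma^2k}8+\frac{\gamma^2}8\le\frac{\gamma^2k}4.
\]
Hence some $T_i$ satisfies the hypothesis of~\eqref{eq:claim}, and $\min_i|T_i(0)|\le C\sqrt{d/k}$. We conclude that $\mathcal O(0)\le C\sqrt d$.

\subsubsection{Step 4: the minimizers}

Take any set $J$ of $k\le\ell$ coordinates and the functions $x_j/L$, $j\in J$. We have $\ind{|X_j|>L}\le b_j+Y_j^2/L^2$ and $\E e^{\gamma b_j}\le e^{\gamma\epsilon+\gamma^2/8}$. For a large constant $L$, we also have
\[
\E\exp\Big(\gamma\sum_{j\in J}Y_j^2/L^2\Big)\le(1-2\gamma\kappa/L^2)^{-k/2}\le e^{\gamma^2k/8}.
\]
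Since $\epsilon=1/2-\gamma$, the expectation in~\eqref{eq:tight} under $P$ is at most $e^{-\gamma^2k/4}\le1-\gamma^2/8$. So the list is tight for $Q$.

Let $|\theta|_{(k)}$ be the $k$th largest absolute coordinate of $\theta$. We have shown that $\mathcal O(\theta)\ge\sqrt k\,|\theta|_{(k)}/L$ for $k\le\ell$. As $\mathcal O$ is lower semicontinuous, its minimizers form a nonempty compact set. By Step 3, each of them satisfies
\[
|\theta|^2\le Cd\sum_{k=1}^d\frac1{\min\{k,\ell\}}\le C\left(d\ln(e\ell)+\frac{d^2}\ell\right).
\]
This bound passes to the convex hull. The construction is affine equivariant, so the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:ind}}

The converse is the two-point argument of \citet{huber}. By Lemma~\ref{lem:mix}, the law $N_d(\epsilon\one,(1+\epsilon)I)$ lies in $\Pind(0,I)$. It also lies in $\Pind(\epsilon\one,(1+\epsilon)I)$. By the triangle inequality, no value of $\widehat\mu$ or $\widehat\Sigma$ has the stated accuracy for both parameters.

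For the upper bounds, put $\eta=\delta\ln(1/\delta)$. By~\eqref{eq:vc}, we may assume that $|Q(E)-P(E)|\le\rho/(100d)$ for every intersection $E$ of two closed halfspaces. Expectations without a subscript refer to~\eqref{eq:model}. For a frame, let $D^0$ and $H^0$ be the analogues of $D$ and $H$ under $P$, and put $p_i=P(|T_i|>1)$. We have
\[
\psi(t)=-2+\int_{-2}^2\ind{\psi(t)\ge s}\,ds,\qquad \psi'(t)=\int_0^1\ind{|t|\le s^{-1/2}}\,ds.
\]
In particular, each entry of $H-H^0$ is at most $48\rho/(100d)$ in absolute value. Altogether,
\begin{equation}\label{eq:cmp}
p_i\le q_i\le\pi_i,\quad\|D-D^0\|\le\rho/d,\quad|\E_Q\psi(T_i)-\E\psi(T_i)|\le\rho,\quad\|H-H^0\|\le\rho/2.
\end{equation}

\subsubsection{Step 1: a lower bound for every frame}

Write $u_i\tr=(u_{i1},\dots,u_{id})$ for the rows of $U$, and put $\widetilde\Pi=(1+\|H\|)\Pi$. Define $G_{ij}=u_{ij}\E[(1-b_j)\psi'(T_i)]$. Gaussian integration by parts gives $\Cov(\psi(T),Y)=G\Sigma$. Hence
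\[
R=\psi(T)-\E\psi(T)-GY
\]
is uncorrelated with $Y$, and $H^0=G\Sigma G\tr+\Omega$ with $\Omega=\Cov R$.

Since $\E[(1-b_j)\psi'(T_i)]\ge P(b_j=0,\,|T_i|\le1)\ge\gamma$, we have $|u_{ij}|\le|G_{ij}|/\gamma$. Also $H^0_{ii}\le4$ and $\|G\|^2\le\kappa\|H^0\|$. Therefore
\begin{equation}\label{eq:rows}
|u_i|\le C\ \text{ for all }i,\qquad\sum_iu_{ij}^2\le C(1+\|H\|)\ \text{ for all }j.
\end{equation}
Let $r_{ij}=\Cov(b_j,\psi'(T_i))$. The $b_j$ are independent, so Bessel's inequality gives $\sum_jr_{ij}^2\le\epsilon\Var\psi'(T_i)\le\epsilon p_i$. With $\circ$ denoting the entrywise product,
\[
(1-\epsilon)DU=G+U\circ r+(1-\epsilon)(D-D^0)U.
\]
For $w\in\R^d$, the Cauchy--Schwarz inequality and~\eqref{eq:rows} give
\[
|(U\circ r)\tr w|^2\le\sum_j\Big(\sum_iu_{ij}^2\Big)\Big(\sum_iw_i^2r_{ij}^2\Big)\le C\epsilon\,w\tr\widetilde\Pi w.
\]
Since $\|U\|\le C\sqrt d$ and $\pi_i\ge\rho$, we also have $|U\tr(D-D^0)w|^2\le C\rho^2|w|^2\le C\rho\,w\tr\widetilde\Pi w$. Thus
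\[
(1-\epsilon)|\Sigma^{1/2}U\tr Dw|\le|\Sigma^{1/2}G\tr w|+C\sqrt\delta\,\big(w\tr\widetilde\Pi w/4\big)^{1/2}.
\]
One more application of the Cauchy--Schwarz inequality yields
\[
DU\Sigma U\tr D\preceq(1+C\delta)\big(G\Sigma G\tr+\widetilde\Pi/4\big).
\]
By~\eqref{eq:cmp}, $H+\widetilde\Pi\succeq G\Sigma G\tr+\Omega+\widetilde\Pi/2$. Consequently every frame satisfies
\begin{equation}\label{eq:cr}
V_a\succeq(1+C\delta)^{-1}\Sigma+(DU)^{-1}(\Omega+\Pi/4)(DU)\itr.
\end{equation}

\subsubsection{Step 2: the true axes}

Take $a_0=(I/L,0)$, where $L^2=C\ln(1/\delta)\ge1$ is so large that $P(|Y_j|>L)\le\gamma\delta^2$. Then $q_j\le\delta+\gamma\delta^2$. So $a_0$ is a frame, with $\pi_j\le C\delta$ and $\|D^{-1}-I\|\le C\delta$.

The matrix $LG$ is diagonal and within $2\delta$ of $I$. In particular, $R_j$ is a function of $(Y_j,b_j,Z_j)$. Since $R_j$ is a least squares residual,
\[
L^2\Omega_{jj}\le\E\left(L\psi(X_j/L)-Y_j\right)^2\le\epsilon\,\E(2L+|Y_j|)^2+\E[Y_j^2;\,|Y_j|>L]\le C\eta.
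\]
Lemma~\ref{lem:var} now gives $L^2\|\Omega\|\le C\eta$. Hence $\|L^2H-\Sigma\|\le C\eta$, $\|H\|\le C$ and $L^2\|\widetilde\Pi\|\le C\eta$. It follows that $V_{a_0}\preceq(1+C\eta)\Sigma$, and then~\eqref{eq:cr} gives $\Lambda^*\le1+C\eta$.

\subsubsection{Step 3: nearly optimal frames}

From now on, fix a frame $a$ with $\Lambda(a)\le\Lambda^*+\eta$. It is enough to prove~\eqref{eq:loc} and~\eqref{eq:sc} for $(\mu_a,V_a)$. Indeed, these inequalities define a compact convex set, so~\eqref{eq:K} is then a nonempty compact convex subset of it.

We have $V_a\preceq\Lambda(a)V_{a_0}\preceq(1+C\eta)\Sigma$. Together with~\eqref{eq:cr}, this proves~\eqref{eq:sc}. It also shows that
\begin{equation}\label{eq:slack}
(DU)^{-1}(\Omega+\Pi)(DU)\itr\preceq C\eta I.
\end{equation}
Equivalently, $\Omega+\Pi\preceq C\eta\,DUU\tr D$. The diagonal entries give $\Omega_{ii}+\pi_i\le C\eta|u_i|^2$.

The normal variable $(GY)_i$ has variance $\sigma^2\ge\gamma^2|u_i|^2/\kappa$, and $|(GY)_i+R_i|\le4$. Hence
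\[
P\left(|(GY)_i|/\sigma\ge1+4/\sigma\right)\le P(|R_i|\ge\sigma)\le C\eta.
\]
For $\delta$ below a small constant, the lower bound on normal tails forces $\sigma^2\le C/\ln(1/\delta)$. For larger $\delta$ we use~\eqref{eq:rows}. In both cases,
\begin{equation}\label{eq:small}
|u_i|^2\le C/\ln(1/\delta),\qquad\Omega_{ii}+\pi_i\le C\delta,\qquad p_i\le1/2-c,
\end{equation}
where the last inequality follows from $\pi_i\le C$.

\subsubsection{Step 4: the outliers seen by one coordinate of the frame}

In Steps 4 and 5 we fix $i$ and drop it from the notation, so that $T=u\tr X-m$, $p=p_i$, and $u_j$ denotes the $j$th entry of $u$. Put
\[
\xi_j=b_ju_j(Z_j-Y_j),\qquad T^{(j)}=T-\xi_j,\qquad S=\sum_j\bar\xi_j,\qquad\beta=\E S.
\]
Then $T=u\tr Y+\sum_j\xi_j-m$. The pair $(Y,T^{(j)})$ is independent of $(b_j,Z_j)$, and $T^{(j)}=T$ when $b_j=0$. We first show that
\begin{equation}\label{eq:v}
\sum_j\E\bar\xi_j^2\le C\delta,\qquad\Var S\le C\delta.
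\end{equation}
Let $h_j=\E[\psi(T)\mid b_j,Z_j]-\E\psi(T^{(j)})$. It differs from $\E[R_i\mid b_j,Z_j]$ by a constant. The pairs $(b_j,Z_j)$ are independent, so $\sum_j\Var h_j\le\Omega_{ii}$. Since $h_j=0$ when $b_j=0$, we also have $\E h_j^2\le2\Var h_j$.

Now $\psi$ is increasing and $1$-Lipschitz, and $|\psi(t+x)-\psi(t)|\ge|x|/(1+|x|)\ge|\bar x|/3$ for $|t|\le1$. Moreover $P(|T^{(j)}|\le1)\ge\gamma$. On $\{b_j=1\}$ it follows that $|h_j|\ge\gamma\,|\overline{u_jZ_j}|/3-|u_j|$. Hence
\[
|\bar\xi_j|\le C\left\{|h_j|+b_j|u_j|(1+|Y_j|)\right\},
\]
and $\sum_j\E\bar\xi_j^2\le C(\Omega_{ii}+\epsilon|u|^2)\le C\delta$. The second bound in~\eqref{eq:v} follows from Lemma~\ref{lem:var}.

Next, let $E_j=\{|T|>1\}\cup\{|T^{(j)}|>1\}$. Let $f_j\in[0,4]$ be functions of $(Y_j,b_j,Z_j)$, and put $F=\sum_j\E f_j$. By the independence noted above,
\[
\E\big[f_j;\,|T^{(j)}|>1\big]=\frac{\E\big[\E(f_j\mid Y);\,|T^{(j)}|>1,\ b_j=0\big]}{1-\epsilon}\le2\,\E\big[\E(f_j\mid Y);\,|T|>1\big].
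\]
We sum over $j$ and use the inequalities of Cauchy--Schwarz and Jensen, followed by Lemma~\ref{lem:var}. This gives
\begin{equation}\label{eq:exit}
\sum_j\E[f_j;E_j]\le3\sqrt p\,\Big\{\E\Big(\sum_jf_j\Big)^2\Big\}^{1/2}\le3\sqrt{p\,(F^2+4\kappa F)}.
\end{equation}
We use~\eqref{eq:exit} twice. The first choice is $f_j=\bar\xi_j^2$, for which $F\le C\delta$. The second is $f_j=\ind{|\xi_j|>2}$, for which $F\le C$ by~\eqref{eq:v}. This second $f_j$ vanishes outside $E_j$, so~\eqref{eq:exit} gives $F\le9p(F+4\kappa)$. We obtain
\begin{equation}\label{eq:two}
\sum_j\E[\bar\xi_j^2;E_j]\le C\sqrt{p\delta},\qquad\sum_jP(|\xi_j|>2)\le Cp.
\end{equation}

\subsubsection{Step 5: the bias as a covariance}

Let $N=\sum_jb_j$ and $\Gamma_i=\Cov(\psi(T),N)/(1-\epsilon)$. We show that
\begin{equation}\label{eq:id}
\Gamma_i=D^0_{ii}\,\beta+O(\sqrt{p\delta}),\qquad m+\E\psi(T)=\beta+O(\sqrt{p\delta}).
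\end{equation}
Conditioning on each $b_j$, as in the Margulis--Russo formula, gives $\Gamma_i=\sum_j\E[\psi(T)-\psi(T^{(j)})]$. Moreover,
\[
|\psi(T)-\psi(T^{(j)})-\psi'(T)\bar\xi_j|\le2\bar\xi_j^2\,\mathbb I_{E_j}.
\]
Indeed, the left side vanishes outside $E_j$. It is at most $\xi_j^2$ when $|\xi_j|\le2$, and it is at most $6$ otherwise. By~\eqref{eq:two}, $\Gamma_i=\E[\psi'(T)S]+O(\sqrt{p\delta})$. Since $\Var\psi'(T)\le p$ and $\Var S\le C\delta$, the first part of~\eqref{eq:id} follows.

For the second part, we begin with the rough bound $|\beta-m|\le C$. By~\eqref{eq:small}, we have $P(|T|\le1\mid Y)\ge1/2+c/2$ with probability at least $c/2$. Given $Y$, the $\xi_j$ are independent. On that event, Lemma~\ref{lem:lo} therefore gives $|m-u\tr Y-\E(S\mid Y)|\le C$. The variable $u\tr Y+\E(S\mid Y)$ has mean $\beta$ and variance at most $C$, so Chebyshev's inequality gives the rough bound.

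Let $E=\{|T|>1\}\cup\{\max_j|\xi_j|>2\}$. By~\eqref{eq:two}, $P(E)\le Cp$. Outside $E$ we have $\psi(T)=u\tr Y+S-m$. Hence
\begin{align*}
|\beta-m-\E\psi(T)|&=\left|\E\left[u\tr Y+(S-\beta)+(\beta-m-\psi(T));\,E\right]\right|\\
&\le\E\left[|u\tr Y|;E\right]+C\sqrt{p\delta}+Cp.
\end{align*}
By~\eqref{eq:small}, $u\tr Y$ is normal with variance at most $C/\ln(1/\delta)$. So $\E(|u\tr Y|-t)_+^2\le C\delta$ for a large constant $t$, and $\E[|u\tr Y|;E]\le tP(E)+C\sqrt{\delta P(E)}$. As $p\le C\delta$, every term is $O(\sqrt{p\delta})$. This proves~\eqref{eq:id}.

\subsubsection{Step 6: the location error}

We restore the index $i$. By~\eqref{eq:frame}, $(DU\mu_a)_i=D_{ii}(m_i+\E_Q\psi(T_i))$. We combine~\eqref{eq:cmp} and~\eqref{eq:id}, using $|\beta_i|\le2d$ and $\rho\le\sqrt{\pi_i\delta}$. This gives $(DU\mu_a)_i=\Gamma_i+O(\sqrt{\pi_i\delta})$. Since $Y$ and $N$ are independent, $\Cov(\psi(T),N)=\Cov(R,N)$. Thus
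\[
\mu_a=\frac{\Cov\left((DU)^{-1}R,\,N\right)}{1-\epsilon}+(DU)^{-1}\Pi^{1/2}z
\]
for some vector $z$ with $|z|\le C\sqrt{\delta d}$. By~\eqref{eq:slack}, $\|\Cov((DU)^{-1}R)\|\le C\eta$ and $\|(DU)^{-1}\Pi^{1/2}\|\le C\sqrt\eta$. Finally, $\Var N\le\delta d$. Therefore
\[
|\mu_a|\le C\sqrt{\eta\delta d}=C\delta\sqrt{d\ln(1/\delta)},
\]
which gives~\eqref{eq:loc}. \qed

\subsection{Proof of Corollary~\ref{cor}}

The restricted parameter set is equivariant, and an affine transformation multiplies the objective by a constant. This gives the first claim. The bounds follow from Theorem~\ref{thm:ind} and the definition of the set.

At the normal model with $d$ fixed, apply the theorem with $\epsilon=0$ and $\delta=2\rho\to0$. It shows that $(\widehat\mu,\widehat\Sigma)$ is consistent. With probability tending to one, the restricted set then contains a fixed neighbourhood of $(\mu,\Sigma)$, and hence contains any consistent MSDE. \qed

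\end{document}
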